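# Learning Model Error in Lorenz Flows without Time Stamps: The Optimal Exponent and the Value of One Known Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning the error in a differential equation by regression requires velocities, and these cannot be estimated when a chaotic system is sampled slowly. We study the extreme case, in which the data are $N$ independent, noise-free draws from the invariant measure and carry no time information. The truth is a strongly dissipative geometric Lorenz flow, such as Lorenz '63, with its speed multiplied by an unknown $C^s$ function. We estimate the vector field nonparametrically, and measure the error outside a set of arbitrarily small, fixed invariant measure.

First, we show that every dissipative $C^s$-bounded vector field under which the past of each data point stays in a given ball is parallel to the truth up to an error $N^{-cs}$, with $c>0$ independent of $s$. Suppose one of the three equations is known exactly and its right-hand side vanishes only on a null set. Then the model error in the other two is learned at this rate.

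Secondly, when no equation is known and $s$ is sufficiently large, we determine the minimax rate. Up to the unit of time it is $N^{-s/(2s+D)+o(1)}$, where $D$ is the Kaplan–Yorke dimension. This is the exponent of supervised regression from noisy velocity measurements. The upper bounds are uniform over the speed factor. Their constants, and the smoothness required, depend on the underlying Lorenz flow, which the estimators do not know.

## 1. Introduction

### 1.1. Background and Literature Review

Levine and Stuart [18] formulate the correction of an imperfect model $\dot x=f_0(x)$ as a statistical learning problem. They bound the excess risk when a trajectory is observed continuously. In their Lorenz '63 experiments, continuous-time learning breaks down as the sampling interval grows, and discrete-time learning follows it soon after. They also ask for theory that quantifies the advantage of hybrid over purely data-driven learning.

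We take up both issues when successive observations are so far apart that they are independent. The data are then a cloud of points on the attractor. We ask how accurately this cloud determines the vector field, and how much prior knowledge of the equations helps.

#### 1.1.1. Learning from Invariant Measures

Fitting models to long-time statistics is an established technique [4, 23, 28]. Its recognized weakness is that different systems can share an invariant measure. Botvinick-Greenhouse, Martin and Yang [5] obtain uniqueness by passing to delay coordinates, which reintroduces time information. Other approaches use several densities [6] or a stationary Fokker–Planck equation [8]. Moment conditions derived from stationarity go back to Hansen and Scheinkman [10]. We know of no earlier nonparametric convergence rate for learning a deterministic chaotic flow from samples of one invariant measure.

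#### 1.1.2. Nonparametric Rates

Regression of a $C^s$ function in dimension $d$ has rate $N^{-s/(2s+d)}$ [26], and local methods adapt to the intrinsic dimension of the design [16]. Minimax rates are known for differential equations observed with time stamps [12, 24, 25]. For scalar diffusions, sampling at low frequency makes estimation ill-posed and worsens the exponent [9]. Our last estimation step uses the minimum distance idea of Yatracos [29].

#### 1.1.3. Geometry of Strange Attractors

We rely on Tucker's theorem on the Lorenz equations [27] and on the ergodic theory developed in [1, 2, 3, 19]. Invariant foliations of hyperbolic systems are rarely smooth [11]. Pinto and Rand [21] showed that sufficiently smooth holonomies of a hyperbolic set on a surface must be affine, and with Ferreira [22] they excluded this for proper attractors. Our three-point argument adapts that idea, in quantitative form, to an attractor containing an equilibrium. Related rigidity results for invariant measures of Anosov diffeomorphisms are due to Brown [7].

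### 1.2. Our Contributions

For the flows, data and error criterion of Sections 2 and 3, we prove the following.

1. A feasibility rule with no tuning parameter learns the direction of the vector field at rate $N^{-cs}$ (Theorem 5.2).
2. With one exactly known equation, whose right-hand side is almost nowhere zero, the model error is learned at the same rate (Corollary 5.3).
3. With no known equation and $s$ large, the vector field is learned up to a constant factor at rate $N^{-s/(2s+D)+o(1)}$ (Theorem 5.4).
4. This exponent cannot be improved, even by an estimator that is told the orbits (Theorem 5.5).

Together, contributions 2 and 4 separate hybrid from data-driven learning. The first exponent grows without bound with $s$, while the second stays below $1/2$.

Section 2 describes the dynamics and Section 3 the learning problem. Section 4 constructs the estimators and Section 5 states the theorems. The proofs are in the Appendix.

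## 2. Dynamical Systems Setting

### 2.1. Model Error

The true system is
$$\dot x=f^\dagger(x)=f_0(x)+m^\dagger(x),\qquad x\in\mathbb R^3,$$
where $f_0$ is known. An estimate $\hat f$ of $f^\dagger$ gives the estimate $\hat f-f_0$ of $m^\dagger$, so we work with vector fields throughout. We write $\phi_g^t$ for the flow of $g$, and $\mu(F)$ for $\int F\,d\mu$.

Fix concentric closed balls $B^0\subset B^1\subset B^2\subset B^3$ with radii increasing by one. Fix constants $R\ge1$ and $M\ge2$, and an integer $s\ge2$. Define
$$\mathcal F=\{g:\ \operatorname{supp}g\subset B^3,\ \|g\|_{C^2}\le R,\ \|g\|_{C^s}\le M,\ \operatorname{div}g\le-1/R\text{ on }B^2\},$$
$$\mathcal A=\{a:B^3\to[\tfrac12,2]:\ \|a\|_{C^s}\le M\}.$$
Norms are chosen so that $R$ bounds both $|g|$ and its Lipschitz constant. Members of $\mathcal F$ need not be chaotic.

### 2.2. Lorenz Flows

We use the open class of $C^\infty$ vector fields with a *strongly dissipative geometric Lorenz attractor*, as defined in [2, Section 2]. Such an attractor $\Lambda$ contains one equilibrium $o$, whose eigenvalues satisfy
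$$\lambda_{ss}<\lambda_s<0<-\lambda_s<\lambda_u,\qquad \lambda_u+\lambda_{ss}<\lambda_s .$$
It is the support of an ergodic physical (SRB) measure $\mu$. The class contains Lorenz '63 at the classical parameters [27], [2, Remark 2.3].

**Assumption 1.** The truth is $f^\dagger=af$, where $a\in\mathcal A$, and $f\in\mathcal F$ is a $C^\infty$ field with a strongly dissipative geometric Lorenz attractor $\Lambda\subset B^0$.

Lorenz '63 and its small smooth perturbations satisfy this, for suitable balls, $R$ and $M$, once they are cut off outside $B^2$. The physical measure of $f^\dagger$ is
$$\mu^\dagger=a^{-1}\mu/\mu(a^{-1}),\qquad \tfrac14\mu\le\mu^\dagger\le4\mu .$$

Write $\phi^t=\phi_f^t$. We use the following known properties of $f$, whose sources are given in Section 7.1.

**(F1)** There is an invariant Hölder splitting $E^s\oplus E^{cu}$ over $\Lambda$, with $\dim E^s=1$ and $f\in E^{cu}$. Put
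$$\kappa_s=\|D\phi^t|E^s\|,\qquad \kappa_+=\|D\phi^t|E^{cu}\|,\qquad \kappa_-=\max\{1,\|(D\phi^t|E^{cu})^{-1}\|\}.$$
Then $\kappa_s$, $1/\kappa_+$ and $\kappa_s\kappa_+\kappa_-$ tend to zero exponentially as $t\to\infty$, uniformly on $\Lambda$.

**(F2)** The bundle $E^s$ is tangent to an invariant, uniformly contracted $C^1$ foliation near $\Lambda$. We call its curves *leaves*. The local leaves through points of $\Lambda$ are uniformly $C^3$.

**(F3)** Some periodic point $p\in\Lambda$ has an open neighbourhood $V$ with a Lipschitz $C^1$ submersion $\pi$ onto a rectangle $\Delta_0$. The fibres of $\pi$ are arcs of leaves of bounded length. Moreover,
$$\pi_*(\mu|_V)\le C\,\mathrm{Leb},\qquad \int (\pi|_S)^{-1}_*\mathrm{Leb}\;d\nu(S)\le C\mu .$$
Here $\nu$ is a probability measure on *sheets*. A sheet is a $C^1$ disc $S\subset\Lambda\cap V$, tangent to $E^{cu}$, which $\pi$ maps onto $\Delta_0$ with uniformly Lipschitz inverse.

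**(F4)** Let $W\subset\Lambda$ be the two-dimensional unstable manifold of the orbit of $p$.

- (a) Every point of $W$ is a limit of other points of $W$ on its local leaf.
- (b) $W$ crosses the stable manifold $W^s(o)$ transversally.
- (c) $W$ meets the leaf of some point $w\in W^u(o)\setminus\{o\}$.

**(F5)** For Lipschitz functions $F,H$ and $t\geq 0$,
$$|\mu(F\cdot H\circ\phi^t)-\mu(F)\mu(H)|\le Ce^{-ct}\|F\|_{\rm Lip}\|H\|_{\rm Lip}.$$

**(F6)** There is $q>2$ with $\mu\{|f|\le r\}\le Cr^q$. For $\mu$-almost every $x$,
$$\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r}=D:=2+\frac{\lambda_+}{|\lambda_-|}\in(2,3),$$
where $\lambda_-<0<\lambda_+$ are the nonzero Lyapunov exponents of $\mu$. Numerically, $D\approx2.06$ for Lorenz '63.

## 3. Statistical Learning from Snapshots

The data are independent points $x_1,\dots,x_N$ with law $\mu^\dagger$. We write $\mu_N$ for their empirical measure and $\mathbb P_a$ for their joint law. Estimators may use $s,R,M$ and the balls, but not $f$, $a$ or $D$.

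For $\beta\in(0,1)$ we measure error by the quantile
$$\mathcal E_\beta(\hat f)=\inf\big\{r>0:\ \mu^\dagger\{|\hat f-f^\dagger|>r\}\le\beta\big\}.$$
Thus $\mathcal E_{0.01}$ bounds the error on 99% of the attractor.

Multiplying $f^\dagger$ by a positive constant does not change the law of the data. When nothing else fixes the unit of time, we therefore use
$$\overline{\mathcal E}_\beta(\hat f)=\inf_{c>0}\mathcal E_\beta(c\hat f).$$

## 4. Construction of the Estimators

### 4.1. Learning the Orbits

Define
$$\mathcal V_N=\{g\in\mathcal F:\ \phi_g^{-t}(x_i)\in B^0\text{ for all }t\ge0\text{ and }i\le N\}.$$
This set contains $f$ almost surely. The condition is restrictive, because the backward flow of a dissipative field expands volume and so expels almost every point from $B^0$.

### 4.2. Hybrid Learning

Suppose that the first component $f_1^\dagger$ is known. Choose any $(g,b)\in\mathcal V_N\times\mathcal A$ with $bg_1=f_1^\dagger$, and set $\hat f_{\rm hyb}=bg$. The pair $(f,a)$ is always a possible choice.

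### 4.3. Learning the Speed

If $f^\dagger=hu$ for a positive function $h$, then $h\mu^\dagger$ is invariant under the flow of $u$. If this flow mixes, transporting the data by it for a long time gives approximate samples from $h\mu^\dagger$, normalized. Hence $h$ is proportional to the density ratio of two samples that we possess. We do not know which members of $\mathcal V_N$ mix, so we test this on the data.

Set
$$\epsilon=s^{-1/2},\qquad t_N=s^{1/4}\log N,\qquad v_N=N^{-1/2+20\epsilon},\qquad T_u=\phi_u^{t_N}.$$
Define a regularized sign and a regularized ratio by
$$\operatorname{sg}(z)=\max\{-1,\min\{1,Nz\}\},\qquad [g]_u=\frac{\langle g,u\rangle}{\max\{|u|,v_N\}^2}.$$

Let $\mathcal Q$ be the set of dyadic cubes $Q$ that meet $B^0$ and have side $\ell_Q\in[N^{-1/(2s)},1]$. For each $Q\in\mathcal Q$:

- $\chi_Q$ is a function with values in $[0,1]$, equal to one on $Q$, supported in the tripled cube $3Q$, and with Lipschitz constant $1/\ell_Q$;
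- $\mathcal P_Q$ is the set of polynomials of degree less than $s$ that are bounded by $4$ on $3Q$;
- $\mathcal T_Q=\{\chi_Q\operatorname{sg}(P-P'):P,P'\in\mathcal P_Q\}$.

The classes of weights and test functions are
$$\mathcal H_u=\{[g]_u-b:\ \|g\|_{C^s(B^3)}\le\log N,\ b\in\mathcal A\cup\{0\}\},\qquad \mathcal T_u=\operatorname{sg}(\mathcal H_u)\cup\bigcup_{Q\in\mathcal Q}\mathcal T_Q .$$

**Step 1.** Call $(u,\rho)\in\mathcal V_N\times\mathcal A$ *admissible* if the following hold for all $i\le N$, $h\in\mathcal H_u$ and $\varphi\in\mathcal T_u$:

- (i) $|u(x_i)|\ge3v_N$ and $|u(T_ux_i)|\ge3v_N$;
- (ii) $|\operatorname{Cov}_{\mu_N}(h,\varphi\circ T_u)|\le N^{-8\epsilon}\big(\mu_N(|h|)+N^{-1/2}\big)$;
- (iii) $|\mu_N(\rho\,(\varphi\circ T_u-\varphi))|\le N^{-1/2+\epsilon}$.

Choose any admissible pair. If there is none, output zero.

**Step 2.** Take a second, independent sample of size $N$, with empirical measure $\mu_N'$. Splitting the data in this way does not affect the exponents. Let
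$$P_Q\in\operatorname*{argmin}_{P\in\mathcal P_Q}\ \sup_{\varphi\in\mathcal T_Q}\big|\mu_N'(P\varphi-\rho\,\varphi\circ T_u)\big|.$$
Let $Q(x)$ be the smallest cube of $\mathcal Q$ that contains $x$ and satisfies
$$N\mu_N'(3Q)\,\ell_Q^{2s}\ge1. \tag{4.1}$$
Output $\hat f_N(x)=P_{Q(x)}(x)\,u(x)$, or zero if there is no such cube.

## 5. Underpinning Theory

We regard the balls as fixed and do not record dependence on them.

### 5.1. Orbits and Hybrid Learning

Let
$$K_g^j(\tau)=\{x:\ \phi_g^{-t}x\in B^j\text{ for }0\le t\le\tau\}.$$
The basis of the theory is a deterministic estimate.

**Proposition 5.1.** *Let Assumption 1 hold. There are $C,\gamma_0>0$, depending only on $f$ and $R$, such that for all $g\in\mathcal F$ and $\tau\ge0$,*
$$\mu\{|f\times g|>e^{-\gamma_0\tau}\}\le C\big(1-\mu(K_g^2(\tau))\big)+Ce^{-\gamma_0\tau}.$$

**Theorem 5.2.** *Let Assumption 1 hold. There is $\gamma\in(0,1]$, depending only on $f$ and $R$, with the following property. For every $s\ge2$ and $\epsilon\in(0,1)$, with probability at least $1-e^{-N^\epsilon}$, every $g\in\mathcal V_N$ satisfies*
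$$\mu\{|f\times g|>N^{-\gamma\epsilon s}\}\le C\big(N^{\epsilon-1}+N^{-\gamma\epsilon s}\big).$$
*The constant $C$ is independent of $a$ and $N$.*

**Corollary 5.3.** *Suppose in addition that $f_1^\dagger$ is known and $\mu\{f_1=0\}=0$. Then for each $\beta\in(0,1)$ and all large $N$, with probability at least $1-e^{-\sqrt N}$,*
$$\mathcal E_\beta(\hat f_{\rm hyb})\le CN^{-\gamma s/2},$$
*uniformly in $a\in\mathcal A$.*

The proofs are in Sections 7.2 and 7.3. They have two ingredients. The set $K_g^2(\tau)$ has exponentially small volume, so it can contain most of a sheet only if $g$ is almost tangent to that sheet. The vector $f\times g$ is then an almost normal field of class $C^2$. But the normals to the sheets vary too irregularly for such a field to exist, unless it is almost zero.

For Lorenz '63 the zero set of $f_1$ near $\Lambda$ is a plane, which is $\mu$-null because $D>2$. The corollary thus applies to the first Lorenz example of [18], in which only the second equation is wrong.

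### 5.2. The Minimax Exponent

**Theorem 5.4.** *Let Assumption 1 hold. There is $s_0$, depending only on $f$ and $R$, such that for $s\ge s_0$ and all $\beta,\delta\in(0,1)$,*
$$\lim_{N\to\infty}\ \sup_{a\in\mathcal A}\ \mathbb P_a\Big(\overline{\mathcal E}_\beta(\hat f_N)>N^{-\frac{s}{2s+D}+\delta}\Big)=0 .$$

**Theorem 5.5.** *Let Assumption 1 hold, and let $\beta,\delta\in(0,1)$. Every sequence of estimators $\tilde f_N$, even one that depends on $f$, satisfies*
$$\lim_{N\to\infty}\ \sup_{a\in\mathcal A}\ \mathbb P_a\Big(\overline{\mathcal E}_\beta(\tilde f_N)\ge N^{-\frac{s}{2s+D}-\delta}\Big)=1 .$$

The proofs are in Sections 7.4 and 7.5.

**Remark 5.6.** The functions $a$ used for Theorem 5.5 are smooth and satisfy $\|a-1\|_{C^s}\to0$. So the lower bound persists when the model error is known to be smaller in $C^s$ than any fixed constant. An accurate approximation of all three equations leaves the exponent unchanged. Exact knowledge of one of them raises it to at least $\gamma s/2$. □

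**Remark 5.7.** We do not compute $\gamma$ or $s_0$, and we do not claim that $\gamma$ is optimal or that the constants are uniform in $f$. The estimators involve nonconvex searches, and we make no claim about their computational cost. □

## 6. Conclusions

For Lorenz flows, a point cloud on the attractor supports learning of the vector field with the exponent of supervised regression, once the smoothness is large enough. The problem splits into two parts. The orbits are encoded in the support of the data and can be learned at arbitrarily high polynomial rates as $s$ grows. The speed is encoded in the density, and it alone limits the accuracy. One known equation determines the speed, and this explains the advantage of the hybrid method.

Our results concern independent, noise-free observations of the full state in three dimensions. Dependent samples, observation noise and attractors of higher dimension are not covered here.

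## 7. Appendix

Positive constants $c,C$ may change from line to line.

### 7.1. Sources for (F1)–(F6)

The splitting, the foliation and the decay of $\kappa_s\kappa_+\kappa_-$ are in [2, Section 2.2 and the proof of Lemma 2.2]. That proof evaluates a subadditive cocycle on each ergodic measure. The maximum in our $\kappa_-$ changes nothing, because the growth rate of $\|(D\phi^t|E^{cu})^{-1}\|$ is $0$ or $|\lambda_s|$. For regularity of the splitting and of individual leaves see [13, 20], and for the support of $\mu$ see [3]. Property (F5) is the main result of [1].

The geometric model [2, 19] has a cross-section $X$ made of arcs of leaves. Collapsing these arcs turns the return map into an expanding map $\bar F$ of $[-1,1]$. It has two increasing branches, with $\bar F(0^\pm)=\mp1$ and $0<\bar F(1)<1$. The arc over $0$ lies in $W^s(o)$, and the arc over $1$ meets $W^u(o)$. Every open interval has an iterate that covers $(0,1)$. Since $1/\bar F'$ is piecewise Hölder, the invariant density of $\bar F$ is bounded [14].

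By [2, Sections 2.3 and 2.4], there is an induced map over a subinterval with full branches and bounded distortion. Almost all of its unstable curves cross that subinterval. Bounded distortion makes the conditional densities on these curves uniformly comparable to one. A short flow box over the subinterval, around a periodic point $p$, gives (F3).

For (F4), take an arc of $W\cap X$ that misses the periodic orbit. Its forward images cross every arc of $X$ over $(-1,1)$. The arcs over $0$ and $\bar F(1)$ give (b) and (c). The arc through $p$ gives two disjoint discs of $W$, one centred at $p$, which cross the same leaves. Every $x\in W$ has preimages in the disc at $p$ at arbitrarily large times. Flowing the partners of these preimages forward gives (a).

For (F6), use the linearizing coordinates at $o$ from [2]. An orbit that enters with unstable coordinate $\xi$ is within $r$ of $o$ at time $t$ only if $e^{\lambda_st}\le Cr$ and $|\xi|\le Cre^{-\lambda_ut}$. Integrating against the bounded density gives the first claim, with $q=1+\lambda_u/|\lambda_s|$.

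The dimension formula follows from Ledrappier and Young [17]. The conditional measures on leaves have dimension $\lambda_+/|\lambda_-|$, and their Theorem F gives the upper bound $D$. Their Lemma 11.3.1 gives the lower bound, because the projection along the $C^1$ foliation is absolutely continuous.

### 7.2. Irregularity of the Normal Direction

Let $y(\sigma)$ parametrize a local leaf by arclength. Where $y(\sigma)\in\Lambda$, define $\omega(\sigma)$ by
$$\omega\perp E^{cu},\qquad \omega\cdot y'=1 .$$
Then $1\le|\omega|\le C$. For distinct points $y_i=y(\sigma_i)\in\Lambda$, $i=1,2,3$, write $[\,\cdot\,]_{12}$ and $[\,\cdot\,]_{123}$ for divided differences in $\sigma$. Set
$$J_1=|[\omega]_{12}|,\qquad J_2=|[\omega]_{123}|.$$

Let $\Psi=\phi^{t_0}$ with $t_0$ large, and mark the objects on the image leaf by tildes. Write $\Psi\circ y=\tilde y\circ\psi$ with $\psi'>0$. Invariance of $E^{cu}$ gives
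$$\tilde\omega\circ\psi=L\omega,\qquad L(\sigma)=\psi'(\sigma)\,D\Psi(y(\sigma))^{-\top}.$$
By (F2), $L$ and $\psi$ are bounded in $C^2$, with bounds depending on $t_0$. The product and chain rules for divided differences give
$$[\tilde\omega]_{12}[\psi]_{12}=L(\sigma_1)[\omega]_{12}+[L]_{12}\,\omega_2, \tag{7.1}$$
$$[\tilde\omega]_{123}[\psi]_{13}[\psi]_{23}+[\tilde\omega]_{12}[\psi]_{123}=L(\sigma_3)[\omega]_{123}+[L]_{23}[\omega]_{12}+[L]_{123}\,\omega_1 . \tag{7.2}$$

Suppose the triple spans an arc shorter than $\ell_0$. Here $\ell_0=\ell_0(t_0)$ is so small that $\psi'$, $\kappa_s$ and $\kappa_\pm$ vary by at most a factor of two on such arcs. With constants independent of $t_0$,
$$\|L^{-1}\|\le C\kappa_+/\kappa_s,\qquad |Lz|\le C\kappa_s\kappa_-|z|\quad\text{for }z\perp E^s .$$
Also $[\omega]_{12}\cdot y'(\sigma_1)=-\omega_2\cdot[y']_{12}$ is bounded. Hence (7.1) and (7.2) yield
$$\tilde J_1\le C_1\kappa_-J_1+C_2,\qquad \tilde J_2\ge\frac{J_2}{C_1\kappa_s\kappa_+}-C_2(1+J_1). \tag{7.3}$$
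The constant $C_1\ge2$ is independent of $t_0$, while $C_2\ge1$ depends on it.

Using (F1), fix $t_0$ so that $\Psi$ contracts local leaves and $\kappa_s\kappa_+\kappa_-\le1/(3C_1^2)$. Call a triple *bent* if its arc is shorter than $\ell_0$ and
$$\mathsf b:=\frac{J_2}{J_1+C_2}>C_2 .$$
This is an open condition on triples of $\Lambda$ lying on a common local leaf. Write $d_g(x)=\operatorname{dist}(g(x),E_x^{cu})$.

**Lemma 7.1.** *Let $(y_1,y_2,y_3)$ be bent, with mutual distances at least $\eta$. Then for $g\in\mathcal F$ and $k\ge0$,*
$$|f\times g|(\Psi^ky_3)\le C2^{-k}+C\eta^{-2}e^{Ck}\max_i d_g(\Psi^ky_i).$$

*Proof.* For a bent triple, $C_2(1+J_1)\le J_2$. So (7.3) gives
$$\tilde J_2\ge(3C_1\kappa_--1)J_2\ge2C_1\kappa_-J_2,\qquad \tilde J_1+C_2\le C_1\kappa_-(J_1+C_2).$$
Thus $\mathsf b$ at least doubles at each step. The $k$-th image has $\mathsf b\ge2^k$ and $J_2\geq1$, and its mutual distances are at least $\eta_k=\eta e^{-Ck}$.

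On the leaf of the $k$-th image, put $n=f\times g$ and $\zeta=n\cdot y'$. Both are bounded in $C^2$. At the three points write $n=\zeta\omega+e$. Then $e\perp E^s$, and $e\cdot z=\det(f,g,z)$ for $z\in E^{cu}$. Since $f\in E^{cu}$, it follows that $|e|\le Cd_g$.

Taking second divided differences of $n=\zeta\omega+e$ gives
$$|\zeta(\sigma_3)|\,J_2\le C(1+J_1)+C\eta_k^{-2}\max_id_g .$$
Divide by $J_2$ and use $|n|\le C|\zeta|+|e|$. ∎

**Lemma 7.2.** *There is a bent triple in $W$.*

*Proof.* By (F4c) there are $w\in W^u(o)$ and $w'\in W$ on a common leaf. They are distinct, because their backward orbits have different limits. Flowing forward, we may assume that their distance $d$ along the leaf is less than $\min\{\ell_0/2,\,1/(4C_2)\}$.

We claim that there are pairs $(y_1,y_2)$ in $W$, each on a common local leaf, which converge to $(w,w)$ and have $J_1\to\infty$.

By (F4a) and (F4b), choose distinct $z,z'\in W\cap W^s(o)$ on a common local leaf. Since $W$ is transverse to the leaves, we can move this pair within $W$ to either side of $W^s(o)$, keeping it on a common leaf. On the appropriate side this gives pairs $(z_n,z_n')\to(z,z')$ whose orbits pass ever closer to $o$ and then follow the branch of $W^u(o)$ through $w$. Their images at suitable times converge to $(w,w)$.

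Suppose that $J_1$ is bounded at these times along a subsequence. It is bounded at time zero because $z\ne z'$. By (7.1), applied to bounded times of either sign, it is then bounded at both ends of the passage through any fixed small neighbourhood $O$ of $o$.

Let $\xi_0,\dots,\xi_m$ be the values of $[\omega]_{12}$ at successive $\Psi$-iterates during this passage. By (7.1),
$$\xi_{k+1}=D\Psi(o)^{-\top}\xi_k+e_k,\qquad |e_k|\le\eta_O|\xi_k|+C,$$
where $\eta_O\to0$ as $O$ shrinks. The matrix $D\Psi(o)^{-\top}$ is hyperbolic. Summing contracting components forward and expanding components backward gives
$$\max_k|\xi_k|\le C_0\big(|\xi_0|+|\xi_m|+\max_k|e_k|\big).$$
Choose $O$ with $C_0\eta_O<1/2$. Then $J_1$ is bounded throughout the passage, uniformly in $n$.

On the other hand, $\omega\cdot f=0$ at both points of the pair, so
$$[\omega]_{12}\cdot f(y_1)=-\omega_2\cdot[f\circ y]_{12}.$$
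Near $o$ the right side is close to $-\lambda_{ss}\ne0$, since $y'$ is close to the eigenvector for $\lambda_{ss}$. Hence $J_1\ge c/|f(y_1)|$. This is unbounded as the orbits approach $o$, a contradiction which proves the claim.

Finally, let $y_3\in W$ be the point near $w'$ on the leaf of $y_1$. Then $|[\omega]_{13}|\le C/d$, so $J_2\ge(J_1-C/d)/(2d)$. For large $J_1$ this gives $\mathsf b>C_2$. ∎

### 7.3. Proofs of the Orbit and Hybrid Learning Theorems

**Lemma 7.3.** *For every sheet $S$, and all $g\in\mathcal F$, $t\ge0$, $\tau\ge1$ and $\theta\in(0,1)$, the set*
$$E=\{x\in S:\ \phi^tx\in K_g^2(\tau),\ d_g(\phi^tx)\ge\theta\}$$
*has area at most $Ce^{Ct}\theta^{-C}e^{-\tau/R}$.*

*Proof.* The map $\phi_g^{-\tau}$ sends $K_g^2(\tau)$ into $B^2$ with Jacobian at least $e^{\tau/R}$. Hence $\operatorname{vol}K_g^2(\tau)\le Ce^{-\tau/R}$.

Let $\bar g$ be the pullback of $g$ by $\phi^t$. Its $C^1$ norm is at most $G=Ce^{Ct}$. On $E$ it satisfies $\operatorname{dist}(\bar g,TS)\ge\bar\theta:=c\theta e^{-Ct}$.

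By (F3), any $x,x'\in S$ are joined in $S$ by a path of length at most $C|x-x'|$. If $\alpha_0\le1$ is the Hölder exponent of $E^{cu}$, it follows that
$$\operatorname{dist}(x'-x,T_xS)\le C|x'-x|^{1+\alpha_0}.$$
So if $x\in E$ and $\phi_{\bar g}^{-r}x\in S$, then $r\bar\theta\le C(rG)^{1+\alpha_0}+r^2G^2$. This is impossible for $0<r\le r_0:=c(\bar\theta/G^2)^{1/\alpha_0}$.

Therefore $(x,r)\mapsto\phi_{\bar g}^{-r}x$ is injective on $E\times[0,r_0]$. Its Jacobian is at least $c\bar\theta$, and its image lies in $\phi^{-t}K_g^2(\tau-1)$. Thus
$$c\,\bar\theta\, r_0\operatorname{area}(E)\le Ce^{Ct}e^{-\tau/R}.\qquad∎$$

*Proof of Proposition 5.1.* We may assume that $\tau$ is large. Put $\varpi=1-\mu(K_g^2(\tau))$.

Take the bent triple of Lemma 7.2. Each $y_i$ has preimages $\phi^{-t_i}y_i\in V$ with $t_i$ arbitrarily large. The map $\phi^{t_i}$ shrinks the fibre through that preimage into an arbitrarily small neighbourhood of $y_i$. Fix large values of $t_1,t_2,t_3$.

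Since the foliation is $C^1$, there are a small disc $\Delta\subset\Delta_0$ and $C^1$ embeddings $\iota_i:\Delta\to\Delta_0$, with $\iota_3$ the inclusion, such that the three points
$$y_i(z,S)=\phi^{t_i}\big((\pi|_S)^{-1}\i_i(z)\big),\qquad i=1,2,3,$$
lie on a common local leaf, near the respective points $y_i$. By openness they form a bent triple for every $z\in\Delta$ and every sheet $S$, with mutual distances bounded below. By (F3), the law of each $y_i(z,S)$ under $\mathrm{Leb}\times\nu$ is at most $C\mu$. The same holds for its images under the flow.

Set $\theta=e^{-c_2\tau}$ and $k=\lfloor c_1\tau\rfloor$, choosing first $c_2$ and then $c_1$ small. By Lemma 7.3, all three points $\Psi^ky_i(z,S)$ have $d_g\le\theta$, except for a set of $(z,S)$ of measure at most $C(\varpi+e^{-c\tau})$. Outside this set, Lemma 7.1 gives
$$|f\times g|(\Psi^ky_3(z,S))\le Ce^{-c\tau}.$$

Let $t=kt_0+t_3$. The map $\phi^t$ shrinks each fibre of $\pi$ to length $Ce^{-c\tau}$. So the same bound holds on the image of the whole fibre over $z$ as soon as it holds for one sheet. The first inequality in (F3) now gives
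$$\mu\{x\in\pi^{-1}\Delta:\ |f\times g|(\phi^tx)>Ce^{-c\tau}\}\le C(\varpi+e^{-c\tau}).$$

Fix a Lipschitz function $0\le\chi\le1$, supported in $\pi^{-1}\Delta$, with $\mu(\chi)>0$. Let
$$H=\min\{1,(2e^{\gamma_0\tau}|f\times g|-1)_+\}.$$
For small $\gamma_0$, the last estimate and (F5) give
$$\mu(\chi)\mu(H)\le\mu(\chi\cdot H\circ\phi^t)+Ce^{\gamma_0\tau-ct}\le C(\varpi+e^{-\gamma_0\tau}).$$
Since $H=1$ where $|f\times g|\ge e^{-\gamma_0\tau}$, the result follows. Neither $s$ nor $M$ was used. ∎

*Proof of Theorem 5.2.* A $C^s$ ball of radius $M$ on $B^3$ has an $\eta$-net in the uniform norm whose size has logarithm at most $C(M/\eta)^{3/s}$ [15]. Take
$$\tau=\frac{\epsilon s\log N}{3R},\qquad \eta=e^{-R\tau}.$$
This gives a net in $\mathcal F$ with at most $\exp(CN^\epsilon)$ elements.

A set of $\mu^\dagger$-measure less than $1-\varpi$ contains all the data with probability at most $e^{-N\varpi}$. So, with probability at least $1-e^{-N^\epsilon}$, every net element $g'$ for which $K_{g'}^1(\tau)$ contains the data satisfies
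$$\mu^\dagger(K_{g'}^1(\tau))\ge1-CN^{\epsilon-1}.$$

If $\|g-g'\|_\infty\le\eta$, Gronwall's inequality gives
$$K_g^0(\tau)\subset K_{g'}^1(\tau)\subset K_g^2(\tau).$$
Hence $1-\mu(K_g^2(\tau))\le CN^{\epsilon-1}$ for all $g\in\mathcal V_N$. Apply Proposition 5.1, and put $\gamma=\min\{1,\gamma_0/(3R)\}$. ∎

*Proof of Corollary 5.3.* The error $e=bg-f^\dagger$ has $e_1=0$. Therefore
$$|f_1|\,|e|\le|f\times e|=b\,|f\times g|\le2|f\times g|.$$
Choose $\eta>0$ with $\mu\{|f_1|<\eta\}\le\beta/8$, and apply Theorem 5.2 with $\epsilon=1/2$. ∎

### 7.4. Proof of the Minimax Upper Bound

Throughout, $\epsilon=s^{-1/2}$. We take $s$ large in terms of $f$ and $R$, and then $N$ large. Multiplicative constants may depend on $s$ and $M$, but not on $a$ or $N$. Write
$$\|h\|_*=\mu^\dagger(|h|)+N^{-1/2}.$$

**Lemma 7.4.** *With probability tending to one, the conclusion of Theorem 5.2 holds, the pair $(f,a)$ is admissible, and every admissible $(u,\rho)$ satisfies*
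$$\mu\{\min(|u|,|u\circ T_u|)<2v_N\}\le CN^{\epsilon-1}, \tag{7.4}$$
$$|\operatorname{Cov}_{\mu^\dagger}(h,\varphi\circ T_u)|\le3N^{-8\epsilon}\|h\|_*, \tag{7.5}$$
$$|\mu^\dagger(\rho\,(\varphi\circ T_u-\varphi))|\le2N^{-1/2+\epsilon}, \tag{7.6}$$
*for all $h\in\mathcal H_u$ and $\varphi\in\mathcal T_u$.*

*Proof.* From the definitions,
$$|h|\le N^{1/2-19\epsilon},\qquad \operatorname{Lip}h\le N,\qquad |\varphi|\le1,\qquad \operatorname{Lip}\varphi\le N^2 .$$
Put $U=\min\{1,(3-|u|/v_N)_+\}$. Consider the functions
$$h,\quad |h|,\quad \varphi\circ T_u,\quad h\,\varphi\circ T_u,\quad \rho\,(\varphi\circ T_u-\varphi),\quad U,\quad U\circ T_u,$$
as $u\in\mathcal F$, $\rho\in\mathcal A$, $h$ and $\varphi$ vary.

Each is determined by a bounded number of $C^s$ functions and at most one cube with two polynomials. By Gronwall's inequality, the dependence on the functions and polynomials is Lipschitz in the uniform norm, with constant at most $N^{4+Rs^{1/4}}$. So the class has an $N^{-2}$-net whose size has logarithm at most
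$$CN^{3(7+Rs^{1/4})/s}\le N^\epsilon .$$

By Bernstein's inequality, with probability tending to one, every $F$ in the class satisfies
$$|\mu_N(F)-\mu^\dagger(F)|\le C\sqrt{N^{\epsilon-1}\mu^\dagger(F^2)}+CN^{\epsilon-1}(1+\|F\|_\infty). \tag{7.7}$$
The right side is at most $N^{-1/2+\epsilon}$ if $|F|\le4$, and at most $CN^{-9\epsilon}\|h\|_*$ if $|F|\le|h|$.

Thus $\mu_N(|h|)+N^{-1/2}$ is within a factor of two of $\|h\|_*$, and the empirical and true covariances differ by at most $CN^{-9\epsilon}\|h\|_*$. So (ii) gives (7.5) and (iii) gives (7.6). Condition (i) says that $U$ and $U\circ T_u$ have empirical mean zero. Since $U^2\le U$, (7.7) then gives (7.4).

It remains to test $(f,a)$. By (F6), condition (i) fails with probability at most $CNv_N^q$. This tends to zero for large $s$, because $q>2$.

Next apply (F5) with $H=\varphi$, taking $F=h/a$ and $F=1/a$ in turn. This bounds the true covariance in (ii) by $CN^{4-cs^{1/4}}\le N^{-1}$. The true mean in (iii) is zero, since $a\mu^\dagger$ is proportional to $\mu$. Conditions (ii) and (iii) therefore follow from (7.7). ∎

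We work on this event, and fix an admissible pair $(u,\rho)$. Put $T=T_u$ and $h_0=[f^\dagger]_u$.

**Lemma 7.5.** *For every $\varphi\in\mathcal T_u$,*
$$|\mu^\dagger(h_0(\varphi\circ T-\varphi))|\le CN^{-1/2-17\epsilon}.$$
*Moreover $|h_0u-f^\dagger|\le N^{-2}$ on a set $G$ with $\mu(G)\ge1-N^{3\epsilon-1}$.*

*Proof.* Let $K=\gamma\sqrt s$, and assume $K\ge Rs^{1/4}+7$. Theorem 5.2 gives
$$\mu\{|f\times u|>N^{-K}\}\le CN^{\epsilon-1}.$$

We first extend this bound along orbits. The function $t\mapsto(f\times u)(\phi^tx)$ is bounded in $C^s$. On an interval of length $N^{-\epsilon}$, it is within $CN^{-\sqrt s}\le CN^{-K}$ of a polynomial of degree less than $s$. By the Remez inequality, if its norm is at most $N^{-K}$ on half of the interval, then it is at most $CN^{-K}$ on all of it. By invariance of $\mu$ and Markov's inequality, the premise fails for a given interval only on a set of $x$ of measure at most $CN^{\epsilon-1}$.

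Cover $[-\log^3N,\log^3N]$ by such intervals. Use also (F6), and the fact that $|f|$ changes along an orbit by a bounded factor in unit time. We obtain a set $\Omega$ with $\mu(\Omega)\ge1-\frac12N^{3\epsilon-1}$ such that, for $x\in\Omega$,
$$|f\times u|\le CN^{-K}\quad\text{and}\quad|f|\ge N^{-1}\qquad\text{on }\{\phi^tx:|t|\le\log^3N\}. \tag{7.8}$$
Since $o$ is hyperbolic, such a segment cannot stay in a small fixed neighbourhood of $o$ for longer than $C\log N$. Each half of it therefore has arclength at least $c\log^2N>Rt_N$.

Now compare $u$ with an exact multiple of $f$. Define
$$\alpha=\frac{\langle u,f\rangle}{|f|^2+N^{-2K}},\qquad \tilde u=\alpha f,\qquad \tilde T=\phi_{\tilde u}^{t_N}.$$
Then $|\tilde u|\le R$, and $|u-\tilde u|\le CN^{1-K}$ on the segment in (7.8). For $x\in\Omega$, the $\tilde u$-orbit of $x$ stays on that segment up to time $t_N$. Gronwall's inequality, with the Lipschitz constant of $u$, gives
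$$|Tx-\tilde Tx|\le CN^{1-K+Rs^{1/4}}\le N^{-5}.$$

The open sets $\{\alpha>0\}$ and $\{\alpha<0\}$ are invariant under the flow of $\tilde u$. On each of them, the locally finite signed measure $\mathfrak m=\mu/\alpha$ satisfies $\operatorname{div}(\tilde u\,\mathfrak m)=\operatorname{div}(f\mu)=0$. Hence $\tilde T$ preserves $\mathfrak m$ and $|\mathfrak m|$.

Let
$$G=\{x\in\Lambda:\ |u|\ge v_N,\ |u-\tilde u|\le N^{-5}\},\qquad G'=\Omega\cap\{\min(|u|,|u\circ T|)\ge2v_N\}.$$
Both $G'$ and $\tilde TG'$ lie in $G$, and $\mu(G')\ge1-N^{3\epsilon-1}$ by (7.4). On $G$ we have $f=\tilde u/\alpha$, so
$$|1/\alpha|\le2R/v_N,\qquad |[f]_u-1/\alpha|\le N^{-3}.$$
This gives the second assertion, since $h_0=a[f]_u$.

Put $\eta=N^{3\epsilon-1}/v_N=N^{-1/2-17\epsilon}$. By invariance,
$$|\mathfrak m|(G\setminus\tilde TG')=|\mathfrak m|(G\setminus G')\le C\eta .$$
Consequently each of the following steps has error $O(\eta)$:
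$$\mu([f]_u\,\varphi\circ T)\approx\int_{G'}\varphi\circ\tilde T\,d\mathfrak m=\int_{\tilde TG'}\varphi\,d\mathfrak m\approx\int_G\varphi\,d\mathfrak m\approx\mu([f]_u\,\varphi).$$
Finally, $h_0\mu^\dagger=[f]_u\,\mu/\mu(a^{-1})$. ∎

The next lemma shows that the transported sample has the desired density, with a bias smaller than the sampling error.

**Lemma 7.6.** *There is $c_*\in[c,C]$ such that $h_*=c_*h_0$ satisfies*
$$|\mu^\dagger(\rho\,\varphi\circ T)-\mu^\dagger(h_*\varphi)|\le CN^{-1/2-7\epsilon}\qquad\text{for all }\varphi\in\mathcal T_u . \tag{7.9}$$
*Moreover $\sup_\Lambda|\rho u-c_*f^\dagger|\to0$, uniformly over $a$ and the admissible pairs.*

*Proof.* Note that $h\operatorname{sg}(h)\ge|h|-1/N$. Apply Lemma 7.5 and (7.5) with $h=h_0$ and $\varphi=\operatorname{sg}(h_0)$. This gives
$$(1-o(1))\,\mu^\dagger(|h_0|)\le|\mu^\dagger(h_0)|+o(1).$$
On $G$ we have $R|h_0|\ge|f^\dagger|-N^{-2}$. Hence $|\mu^\dagger(h_0)|\ge c$.

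Set $c_*=\mu^\dagger(\rho)/\mu^\dagger(h_0)$, so that $|c_*|\le C$. The function $h=h_*-\rho$ lies in $\mathcal H_u$ and has mean zero. By (7.5),
$$|\mu^\dagger(h\,\varphi\circ T)|\le3N^{-8\epsilon}\|h\|_* . \tag{7.10}$$
By Lemma 7.5 and (7.6),
$$|\mu^\dagger(h\,(\varphi\circ T-\varphi))|\le CN^{-1/2+\epsilon}.$$
Taking $\varphi=\operatorname{sg}(h)$ in these two bounds yields $\|h\|_*\le CN^{-1/2+\epsilon}$. Substituting this into (7.10) and applying Lemma 7.5 once more proves (7.9).

The bound on $\|h\|_*$ and Lemma 7.5 show that $\rho u-c_*f^\dagger\to0$ in $L^1(\mu)$. These fields are uniformly Lipschitz and $\mu$ has support $\Lambda$, so the convergence is uniform on $\Lambda$.

It remains to bound $c_*$ below. If this failed, a subsequence would converge in $C^1$ to limits satisfying $u=bf$ on $\Lambda$, with $b=c_*a/\rho\le0$ and $\operatorname{div}u\le-1/R$.

The derivative of $u-bf$ would then vanish on $W$. It vanishes along $E^{cu}$ because $W\subset\Lambda$, and along $E^s$ by (F4a). On the periodic orbit we would thus have
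$$\operatorname{div}u=f\cdot\nabla b+b\operatorname{div}f .$$
At a maximum of $b$ on that orbit the right side is nonnegative, a contradiction. ∎

*Proof of Theorem 5.4.* Condition on the first sample. By (F6), there are $\eta>0$ and a set $\Gamma\subset\Lambda$ with $\mu(\Gamma)\ge1-\beta/8$, on which
$$|f(x)|\ge\eta,\qquad \mu(B(x,r))\ge\eta\,r^{D+\delta}\quad(0<r\le1).$$

We consider only cubes $Q\in\mathcal Q$ that meet $\Gamma$. They satisfy
$$\mu(3Q)\ge\eta\,\ell_Q^{D+\delta}\ge\eta N^{-2/s}.$$
By Chernoff's bound, with probability tending to one, $\mu_N'(3Q)$ is within a factor of two of $\mu^\dagger(3Q)$ for all of them. For $x\in\Gamma$, the cube $Q=Q(x)$ selected by (4.1) then exists and satisfies
$$\ell_Q\le\ell_N:=CN^{-1/(2s+D+\delta)},\qquad N\mu(3Q)\,\ell_Q^{2s}\ge c . \tag{7.11}$$

Let $\ell_Q\le\ell_N$. By Lemma 7.6, on $3Q$ we have $|u|\ge c$ and $|h_*|\le3$, and $h_*$ is bounded in $C^s$. So some $P_*\in\mathcal P_Q$ satisfies $|h_*-P_*|\le C\ell_Q^s$ on $3Q$.

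Consider the functions $P\varphi-\rho\,\varphi\circ T$ with $P\in\mathcal P_Q$ and $\varphi\in\mathcal T_Q$. They are bounded by $6$ and have an $N^{-1}$-net of size $N^C$. Their second moments are at most $C\mu(3Q)$, by (7.9) applied to $\chi_Q\in\mathcal T_Q$.

Bernstein's inequality and (7.9) now show that, with probability tending to one, for all such $Q$, $P$ and $\varphi$,
$$\big|\mu_N'(P\varphi-\rho\,\varphi\circ T)-\mu^\dagger((P-P_*)\varphi)\big|\le\eta_Q:=C\ell_Q^s\,\mu(3Q)+C\sqrt{\frac{\mu(3Q)\log N}{N}} .$$
The bias in (7.9) is absorbed in the last term because $7\epsilon>1/s$.

The objective in Step 2 is thus at most $\eta_Q$ at $P_*$, and hence also at $P_Q$. So $|\mu^\dagger((P_Q-P_*)\varphi)|\le2\eta_Q$ for every $\varphi\in\mathcal T_Q$. The choice $\varphi=\chi_Q\operatorname{sg}(P_Q-P_*)$ gives
$$\int_Q|P_Q-h_*|\,d\mu\le C\eta_Q .$$

For selected cubes, (7.11) gives $\eta_Q\le C\sqrt{\log N}\,\ell_Q^s\,\mu(3Q)$. Tripled cubes of one size have bounded overlap. Summing over cubes and dyadic sizes,
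$$\int_\Gamma|P_{Q(x)}(x)-h_*(x)|\,d\mu\le C\sqrt{\log N}\,\ell_N^s=o\big(N^{-\frac s{2s+D}+\delta}\big).$$

On $G$ we have
$$|c_*^{-1}\hat f_N-f^\dagger|\le C|P_{Q(x)}-h_*|+CN^{-2}.$$
The complement of $G\cap\Gamma$ has $\mu^\dagger$-measure at most $\beta/2+o(1)$. Markov's inequality completes the proof. ∎

### 7.5. Proof of the Minimax Lower Bound

Set
$$\ell=N^{-1/(2s+D)},\qquad A=\ell^sN^{-\delta/2},\qquad r=\ell^sN^{-\delta}.$$
Let $(\chi_j)_{j\in\mathbb Z^3}$ be a smooth nonnegative partition of unity, formed by translating one bump function rescaled to size $\ell$. We take it with at most eight functions nonzero at any point. Put the prior
$$a=1+A\sum_j\xi_j\chi_j,$$
where the $\xi_j$ are independent and uniform on $[-1,1]$. Then $\|a-1\|_{C^s}\le CN^{-\delta/2}$, so $a\in\mathcal A$ for large $N$.

Let $\beta'=(1-\beta)/8$. By (F6), there is a set $\Gamma$ with $\mu(\Gamma)\ge1-\beta'$ on which $|f|\ge c$ and $\mu(B(x,t))\le Ct^{D-\delta}$ for all $t>0$.

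Fix any measurable field $g$. If $\overline{\mathcal E}_\beta(g)<r$, then for some constant $b>0$,
$$\mu\{x\in\Gamma:|bg-af|\le r\}\ge\beta'. \tag{7.12}$$
On this set $b|g|/|f|\in[1/4,4]$. The sets defined by this last condition are disjoint for values of $b$ whose ratio exceeds $16$. So the possible values of $\log b$ lie in at most $1/\beta'$ intervals of bounded length, which do not depend on $a$.

Discretizing these intervals gives a fixed list of at most $C/r$ values of $b$, such that (7.12) implies
$$Z_b:=\mu\{x\in\Gamma:|bg-af|\le2r\}\ge\beta'$$
for some $b$ in the list.

At every point some $\chi_j$ is at least $1/8$. Hence the prior mean of $Z_b$ is at most $Cr/A$, which tends to zero. Changing $\xi_j$ changes $Z_b$ by at most $\mu(\Gamma\cap\{\chi_j\neq0\})$, and the squares of these numbers sum to at most $C\ell^{D-\delta}$. By McDiarmid's inequality, the prior probability that $\overline{\mathcal E}_\beta(g)<r$ is at most
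$$p_N=(C/r)\exp(-c\,\ell^{-D+\delta}),$$
uniformly in $g$.

Now compare the joint law of $a$ and the data with the product of the prior and $\mu^{\otimes N}$. Since $d\mu^\dagger/d\mu=1+O(A)$, the relative entropy is at most
$$CNA^2=C\ell^{-D}N^{-\delta}.$$
Under the product law, the event $\{\overline{\mathcal E}_\beta(\tilde f_N)<r\}$ has probability at most $p_N$. By the data processing inequality, its probability under the joint law is at most
$$\frac{C\ell^{-D}N^{-\delta}+\log2}{\log(1/p_N)}\le C(N\ell)^{-\delta}+C\ell^{D-\delta}\longrightarrow0 .$$
This proves Theorem 5.5. ∎
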